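# Tight Bounds for Binary and Interpolation Search in Exact 1D k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal $k$-Means clustering of $n$ points on a line can be found by charging a penalty per cluster and searching for a penalty at which $k$ clusters are optimal. Each probe of a penalty takes linear time. Grønlund et al. stated that binary search needs $O(\lg U)$ probes on integers in $[0,U]$. They also proposed an interpolation search and asked for its running time.

We determine the worst case of both searches, in exact arithmetic and for all $U\ge n^5$. Binary search needs $\Theta(\sqrt{n\lg n}+\lg U)$ probes over the inputs whose successful penalties form an interval of positive length, so the $O(\lg U)$ bound is false. Interpolation search needs $\Theta(\min\{n,\,(n/\lg n)^{1/3}+\lg U/\lg n\})$ probes, and no fixed interleaving of the two searches does better. Both results come from determining how closely the differences between consecutive optimal costs can crowd together on integer inputs.

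## 1 Introduction

The 1D $k$-Means problem is to partition $n$ numbers into $k$ clusters, minimizing the total squared distance from the points to the means of their clusters. Write $\mathrm{OPT}_k$ for the minimum. In the regularized problem the number of clusters is free, but each cluster costs $\lambda$. On sorted input this version is solvable in $O(n)$ time. We call one such computation a *probe*. It *succeeds* if $k$ is an optimal number of clusters at $\lambda$, and it then yields an optimal $k$-Means clustering.

Grønlund, Larsen, Mathiasen, Nielsen, Schneider and Song [6] study two ways of finding a successful probe. The first is binary search, for which they state a bound of $O(\lg U)$ probes on $\lg U$-bit integers. The second, *wilber-interpolation*, probes the penalty at which the two clusterings at the ends of the current range have equal regularized cost. It was the best method in their experiments. They note an easy bound of $O(n^2)$ time for it, suggest occasional midpoint probes to recover $O(n\lg U)$, and leave its true running time as an open problem.

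We solve this problem, and we find that the bound for binary search needs correcting too. The cost of a cluster of integers is a fraction whose denominator divides the size of the cluster. A clustering with many different prime sizes can therefore have a huge denominator even when all coordinates are small. We turn this observation into inputs that are hard for both searches.

### 1.1 Earlier Work

Wu [15] solved 1D $k$-Means in $O(kn)$ time on sorted input. Searching for a penalty goes back to work on shortest $k$-link paths in Monge graphs [1, 2], and it also underlies Schieber's algorithm [12]. The logarithmic bound for binary search in [1] assumes integer *edge weights*, which integer coordinates do not provide.

Chi and Lian [3] recently gave an $O(n\lg n)$ time algorithm that merges solutions on blocks of the input. The problem itself is thus solvable in near-linear time, and our lower bounds concern the searches. Chi and Lian also report an $O(n\lg(nU))$ bound for integer points from [2]. We have not examined that argument.

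Interpolation search is a form of the Eisner–Severance method [5], also called the chord algorithm. The same rule is used to choose changepoint penalties [8]. Mehlhorn and Ziegelmann [10] proved a logarithmic bound for it on path problems with integer costs. Daskalakis, Diakonikolas and Yannakakis [4] determined its performance ratio for approximating general convex curves, and proved lower bounds for arbitrary probing strategies. Our hard curves are geometrically skewed, as theirs are. The main question here is which such curves arise from $k$-Means on small integers.

We borrow four further ideas: the exchange of path tails [1], Hartigan's test of moving a single point [7], a potential argument in the style of Radzik [11], and the use of many small prime denominators to encode long numbers, as in Wojtczak's hardness proofs [14].

### 1.2 Our Contribution

Throughout, arithmetic is exact and has unit cost, a search stops at its first successful probe, and $n$ is sufficiently large. Worst cases are taken over the input and $k$. Let $U\ge n^5$ and define
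$$F(n,U)=\min\left\{n,\ \Big(\frac{n}{\lg n}\Big)^{1/3}+\frac{\lg U}{\lg n}\right\}.$$

On $n$ integers in $[0,U]$, interpolation search makes $\Theta(F(n,U))$ probes in the worst case. Its running time is therefore $\Theta(n^{4/3}/\lg^{1/3}n)$ for $U=n^5$, and the easy $O(n^2)$ bound is tight exactly when $\lg U=\Omega(n\lg n)$. The lower bound survives any fixed pattern of added midpoint probes.

Binary search makes $\Theta(\sqrt{n\lg n}+\lg U)$ probes in the worst case, over the inputs whose successful penalties form an interval of positive length. The restriction is needed for the upper bound, since binary search may never hit a single point. The lower bounds for both searches hold for distinct, unweighted points (Theorems 2 and 4).

These results follow from two theorems about the *breakpoints* $\lambda_j=\mathrm{OPT}_j-\mathrm{OPT}_{j+1}$. Theorem 1 plants any $w$ numbers from a very fine grid as consecutive breakpoints of an integer input. Theorem 3 limits how close distinct breakpoints can be. For $U=n^5$ and $2\le w\le n^{0.9}$, the two together show that the shortest interval that can hold $w$ distinct breakpoints has length
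$$2^{-\Theta(\sqrt{(n/w)\lg n})}.$$

Finally, we consider arbitrary randomized rules for choosing probes (Theorem 5). On real inputs, a rule that sees only cluster counts and costs needs $\Omega(n)$ probes. On integer inputs it needs $\Omega(F(n,U))$ probes, provided it is confined to a given window of penalties and sees only counts and cost differences.

## 2 Searching for $\lambda$ – A Review

A clustering is a partition of the sorted input into nonempty runs of consecutive points. Let $CC(X)$ be the cost of the cluster $X$. If disjoint groups $X_i$ have sizes $n_i$ and means $\bar x_i$, then
$$CC\Big(\bigcup_i X_i\Big)=\sum_i CC(X_i)+\frac{1}{\sum_i n_i}\sum_{i<j}n_in_j(\bar x_i-\bar x_j)^2. \tag{1}$$
In particular, adding points never lowers the cost of a cluster.

The breakpoints satisfy $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ [1, 2, 6]. Put $\lambda_0=\infty$ and $\lambda_n=0$. Then $j$ clusters are optimal at $\lambda$ if and only if $\lambda_j\le\lambda\le\lambda_{j-1}$. So a probe succeeds exactly when it lies in $[\lambda_k,\lambda_{k-1}]$. We assume $1<k<n$.

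Both searches maintain a *bracket* $[\lambda_{\rm low},\lambda_{\rm high}]$ and counts $a<k<b$, where $a$ is optimal at $\lambda_{\rm high}$ and $b$ is optimal at $\lambda_{\rm low}$. Initially the bracket is $[0,\mathrm{OPT}_1]$, with $a=1$ and $b=n$. We call $\lambda_a,\dots,\lambda_{b-1}$ the *active* breakpoints. They lie in the bracket. They include $\lambda_{k-1}$, $\lambda_k$ and every breakpoint in the interior of the bracket.

A *midpoint step* probes $\mu=(\lambda_{\rm low}+\lambda_{\rm high})/2$. An *interpolation step* probes
$$\mu=\frac{\mathrm{OPT}_a-\mathrm{OPT}_b}{b-a},$$
which is the mean of the active breakpoints. If $\mu>\lambda_{k-1}$, then $\mu$ replaces $\lambda_{\rm high}$ and an optimal count at $\mu$ replaces $a$. If $\mu<\lambda_k$, they replace $\lambda_{\rm low}$ and $b$. Ties among optimal counts are broken by any fixed rule that uses $k$ only to tell which end is being replaced.

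A failed probe lies in the interior of the bracket, so the active set never grows. An interpolation step can fail only if the active breakpoints are not all equal. It then discards every copy of the largest active value or every copy of the smallest.

A *schedule* is a fixed sequence specifying the kind of each step. Binary search, interpolation search and the hybrid suggested in [6] are all schedules.

## 3 Planting Breakpoints in Integer Inputs

We first build a gadget with one breakpoint that can be set very precisely. At this breakpoint, adding one cluster changes all the clusters of the gadget.

### 3.1 A Gadget With One Adjustable Breakpoint

Fix a positive integer $P$ and a positive multiple $D$ of 5. Let $p_1,\dots,p_m$ be the primes in $(2P,2.1P]$, and let $Q$ be their product, with $Q=1$ if $m=0$. Put $p_0=2P$.

A *pile* is a group of points at one location. Given integers $s_0,\dots,s_m$, the gadget consists of the following, from left to right:

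1. an *end pile*, a gap of length $6D/5$, and an *anchor*;
2. for each $i=0,\dots,m$: a gap $D-s_i$, a *movable pile* of $p_i-P$ points, a gap $D+s_i$, and an anchor;
3. a gap $D$, an anchor, a gap $6D/5$, and an end pile.

End piles and anchors have $P$ points each. There are $2m+6$ piles in all. Define
$$E=\frac{PD^2}{2},\qquad \Lambda=1.88E,\qquad \eta=\frac1{100(m+3)},\qquad \kappa_i=\frac{P(p_i-P)}{p_i}\le 0.525P .$$
By (1), joining movable pile $i$ to an anchor at distance $d$ costs $\kappa_id^2$.

Number the gaps $1,\dots,2m+5$. Let $\mathcal A$ be the clustering that joins piles across the odd gaps, and let $\mathcal B$ join them across the even gaps. They have $m+3$ and $m+4$ clusters, and
$$\mathrm{cost}(\mathcal A)-\mathrm{cost}(\mathcal B)=2\cdot1.44E-E+\sum_{i=0}^m\kappa_i\big((D+s_i)^2-(D-s_i)^2\big)=\Lambda+4D\sum_{i=0}^m\kappa_is_i. \tag{2}$$

**Lemma 1.** *Suppose $|s_i|\le\eta D$ for all $i$, and $|\lambda-\Lambda|\le\eta E$. Among the clusterings of the gadget that keep piles intact, every minimizer of the regularized cost is $\mathcal A$ or $\mathcal B$.*

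*Proof.* Every pile has at least $P$ points and every gap is at least $(1-\eta)D$. By (1), a cluster of $\ell\ge3$ piles costs at least
$$P(1-\eta)^2D^2\,\frac{\ell^3-\ell}{12}\ \ge\ 2(1-\eta)^2E(\ell-1)\ >\ \lambda(\ell-1).$$
Breaking it into single piles is therefore an improvement. So a minimizer is a matching in the path of piles, and it maximizes the total *gain*. The gain of an edge is $\lambda$ minus the cost of joining its two piles.

First let $\lambda=\Lambda$ and all $s_i=0$. Assign the value $0$ to each end pile, $0.44E$ to each anchor, and $1.44E-\kappa_iD^2\ge0.39E$ to movable pile $i$. The gain of every edge is the sum of the values of its two piles. The gain of a matching is thus the total value of the piles it covers. The only matchings that cover all interior piles are $\mathcal A$ and $\mathcal B$, so every other matching gains at least $0.39E$ less.

For general $\lambda$ and $s_i$, the gain of an edge changes by at most $\eta E+1.05E(2\eta+\eta^2)\le4\eta E$. A matching has at most $m+3$ edges, so its gain changes by at most $0.04E$. Both $\mathcal A$ and $\mathcal B$ still beat all other matchings. ∎

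**Lemma 2.** *For every integer $z\ge0$ there are integers $s_0,\dots,s_m$, each of absolute value at most $2z/Q+2\sum_{i=1}^m p_i$, with $\sum_{i=0}^m\kappa_is_i=Pz/Q$.*

*Proof.* For $i\ge1$ the prime $p_i$ does not divide $PQ/p_i$. Choose $0\le s_i<p_i$ with $s_iPQ/p_i\equiv-z\pmod{p_i}$. Then $Q$ divides $z+\sum_{i\ge1}s_iPQ/p_i$, so
$$t=\frac zQ-\sum_{i=1}^m s_i\Big(1-\frac P{p_i}\Big)$$
is an integer. Since $\kappa_i/P=1-P/p_i$ and $\kappa_0/P=1/2$, it remains to take $s_0=2t$. ∎

### 3.2 From Gadgets to Distinct Integers

The next lemma lets us replace piles by distinct points.

**Lemma 3.** *If an optimal regularized clustering of $n$ points at penalty $\lambda$ separates two consecutive points at distance $g$, then $\lambda\le25n^3g^2$.*

*Proof.* Let $\alpha$ and $\beta$ be the distances from the left and the right point to the means of their own clusters. Moving the left point into the right cluster saves at least $\alpha^2$, and by (1) it adds at most $(1-1/n)(\beta+g)^2$. Optimality gives $\alpha\le(1-\frac1{2n})(\beta+g)$. The same holds with $\alpha$ and $\beta$ exchanged, and adding the two inequalities gives $\alpha+\beta\le4ng$.

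The two means are therefore at most $5ng$ apart. Merging the clusters adds at most $n(5ng)^2$ to the cost and saves $\lambda$. ∎

**Parameters.** Let $U\ge n^5$ and $1\le w\le n/7$. Choose the largest $P$ for which the gadget has fewer than $n/w$ points. Such a $P$ exists, since $P=1$ gives six points. By the prime number theorem, $m+1=\Theta(P/\lg 2P)$, so the gadget has $\Theta(P^2/\lg2P)$ points. Hence
$$P=\Theta\big(\sqrt{(n/w)\lg(n/w)}\big),\qquad \lg Q=\Omega(P)-O(1).$$
Set
$$D=5\lfloor U/(5n^2)\rfloor\ge n^3/2,\qquad Z=Q\lfloor D/n^2\rfloor,\qquad \varepsilon=4PD/Q.$$
Then $\lg Z=\Omega(P+\lg U)$ and $\varepsilon Z\le8E/n^2$. Since $\eta\ge1/(100n)$, the *window*
$$W=[\Lambda-\varepsilon Z,\ \Lambda+2\varepsilon Z]$$
lies in the interior of the range $|\lambda-\Lambda|\le\eta E$.

**The point set.** Given integers $z_1,\dots,z_w\in[0,Z]$, build gadget $j$ by applying Lemma 2 to $z_j$. Its shifts satisfy $|s_i|\le2D/n^2+2n\le\eta D$. By (2), the costs of its clusterings $\mathcal A$ and $\mathcal B$ differ by exactly $\Lambda+\varepsilon z_j$.

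Each gadget has length at most $nD$. Start gadget $j$ at $(3j-2)nD$, and put all remaining points in one pile at $(3w+1)nD$. These $w+1$ blocks are at least $2nD$ apart. Finally, spread each pile of $t$ points at $x$ into
$$x-(t-1),\ x-(t-3),\ \dots,\ x+(t-1).$$
The result is a set of $n$ distinct integers in $[0,n^2D]\subseteq[0,U]$.

**Its breakpoints.** Let $|\lambda-\Lambda|\le\eta E$. Then $\lambda\ge E>100n^3$, so by Lemma 3 no optimal clustering splits a pile. By (1), spreading adds the same amount to every clustering that keeps piles intact, so we may ignore it.

A cluster that meets two blocks costs at least $2n^2D^2>n\lambda$. This exceeds the regularized cost of giving every pile its own cluster, so the blocks are clustered independently. By Lemma 1, gadget $j$ uses $\mathcal B$ when $\lambda<\Lambda+\varepsilon z_j$ and $\mathcal A$ when $\lambda>\Lambda+\varepsilon z_j$. Apart from ties, the optimal number of clusters is
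$$w(m+3)+1+\#\{j:\Lambda+\varepsilon z_j>\lambda\}.$$
We have proved the following.

**Theorem 1.** *There is a constant $c>0$ with the following property. For all large $n$, all $U\ge n^5$ and all $1\le w\le n/7$, there are an integer $Z$ with*
$$\lg Z\ge c\Big(\lg U+\sqrt{(n/w)\lg(n/w)}\Big)$$
*and reals $\varepsilon>0$ and $\Lambda\ge2\varepsilon Z$ such that the following holds. For any integers $z_1,\dots,z_w\in[0,Z]$, some set of $n$ distinct integers in $[0,U]$ has exactly the breakpoints $\Lambda+\varepsilon z_1,\dots,\Lambda+\varepsilon z_w$ in $W=[\Lambda-\varepsilon Z,\Lambda+2\varepsilon Z]$, counted with multiplicity. The number of breakpoints above $W$ does not depend on the $z_j$.*

We will use one numerical consequence twice. With $c'=\min\{c/5,1/8\}$,
$$w\le c'F(n,U)\quad\Longrightarrow\quad w\le n/8\ \text{ and }\ Z\ge n^{2w}. \tag{3}$$
Indeed, if $\lg U/\lg n\ge(n/\lg n)^{1/3}$, then $2w\lg n\le4c'\lg U$. Otherwise $w\le2c'(n/\lg n)^{1/3}$. In that case $2w\lg n\le4c'n^{1/3}\lg^{2/3}n$, while $\sqrt{(n/w)\lg(n/w)}\ge0.8\,n^{1/3}\lg^{2/3}n$.

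## 4 Lower Bounds for Binary and Interpolation Search

We plant a geometric sequence of breakpoints in a tiny interval. Midpoint steps take long to reach this interval, and interpolation steps advance through the sequence only one term at a time. We do not control the other breakpoints, so an early probe could land near the target by accident. We therefore plant two sequences and choose $k$ after seeing the first probe that lands in the interval.

**Lemma 4.** *Let $T\ge3$ and $N\ge1$, and suppose that Theorem 1 with $w=2T$ gives $Z\ge8n\,2^N(2T)^T$. There is a set of $n$ distinct integers in $[0,U]$ such that, for every schedule, some $k$ has the following property. Every probe that is preceded by fewer than $N$ midpoint steps and fewer than $T-2$ interpolation steps fails.*

*Proof.* Put $r=2T$, and plant the integers $r^{T-i}$ and $r^T-r^{T-i}$ for $i=1,\dots,T$. Both kinds of step commute with affine changes of the penalty axis, so we work in the coordinate $(\lambda-\Lambda)/(\varepsilon Z)$. Let
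$$\Delta=r^T/Z\le2^{-N}/(8n),\qquad S=[0,\Delta].$$
The planted breakpoints are $\Delta r^{-i}$ and $\Delta-\Delta r^{-i}$. Call all other breakpoints *foreign*. They are at distance at least 1 from $S$. The initial bracket contains $[-1,2]$, because $\Lambda\ge2\varepsilon Z$ and $\mathrm{OPT}_1=\sum_j\lambda_j\ge2\Lambda$.

Let $k^-$ be the value of $k$ whose successful probes are $[\Delta r^{-T},\Delta r^{-(T-1)}]$. Let $k^+$ be the value for the mirror image of this interval in $S$.

Write $t$ for the number of midpoint steps made so far, and put $\delta_t=2^{-t}/(2n)$. We have $\delta_t\ge8\Delta$ while $t<N$. Since an interpolation probe averages fewer than $n$ numbers, we also have:

(∗) If some foreign breakpoints are active and they all lie on one side of $S$, then an interpolation probe lands on that side, at distance at least $1/n-\Delta\ge\delta_0$ from $S$.

**Before a probe lands in $S$.** All probes fail, the runs for $k^-$ and $k^+$ coincide, and $S$ stays in the interior of the bracket. We claim that the bracket has length at least $\delta_t$.

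A midpoint step halves the length, which preserves the claim. An interpolation step with active foreign breakpoints on just one side preserves it by (∗). If there are some on both sides, the end that is kept is at distance at least 1 from $S$. If there are none, the probe is exactly $\Delta/2$, which lies in $S$.

**The first probe $\mu$ in $S$.** We choose $k\in\{k^-,k^+\}$ so that two conditions hold:

- $\mu$ lies in the closed half of $S$ away from the successful probes;
- the new bracket has length at least $\delta_t/2$, where $t$ now includes this step.

For a midpoint step, or an interpolation step with active foreign breakpoints on both sides, either choice meets the second condition. We then choose $k$ to meet the first. By (∗), the only remaining case is an interpolation step with $\mu=\Delta/2$. Either choice then meets the first condition, and we keep the longer part of the bracket. By symmetry, assume the choice is $k^-$.

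**Afterwards.** Let $j\ge1$ be the number of probes that have landed in $S$. We maintain the invariant that the upper end of the bracket lies in $(\Delta r^{-j},\Delta]$ and that the bracket has length at least $\delta_t/2$. This holds now, since $\mu\ge\Delta/2$.

Consider a step preceded by fewer than $N$ midpoint steps and fewer than $T-2$ interpolation steps. The bracket has length at least $4\Delta$, so its midpoint is negative. A midpoint step therefore fails and preserves the invariant. So does an interpolation step when some foreign breakpoint is active. All such breakpoints lie below $S$, and by (∗) the probe is at most $-\delta_0$.

It remains to consider an interpolation step with no active foreign breakpoint. Every probe in $S$ after the first came from an interpolation step, so $j\le T-2$. The active breakpoints are between 2 and $r$ positive numbers, and one of them is $\Delta r^{-j}$. Their mean is therefore greater than $\Delta r^{-(j+1)}\ge\Delta r^{-(T-1)}$. The probe fails and becomes the upper end, which gives the first part of the invariant for $j+1$.

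To keep the bound on the length through such steps, we measure the length in this phase up to the fixed point $\mu$, with an allowance for moves of the upper end. Precisely, let $d$ be the distance from the lower end to $0$. Just after $\mu$ we have $d+\Delta\ge\delta_t/2$. A midpoint step replaces $d$ by at least $(d-\Delta)/2$, so it at most halves $d+\Delta$. A step covered by (∗) makes $d\ge\delta_0$, and a step that lands in $S$ leaves $d$ unchanged. Thus the form of the length bound that persists is
$$d+\Delta\ge\delta_t/2 .$$
This is all the argument needs. It gives $d\ge3\Delta$ while $t<N$, so the lower end and the midpoint are both negative. ∎

For binary search, take $T=3$ and $N=\lfloor\lg Z-\lg(1728n)\rfloor=\Omega(\sqrt{n\lg n}+\lg U)$. For a general schedule, take $N=T=\lfloor c'F(n,U)/2\rfloor$. By (3), $Z\ge n^{4T}\ge8n(4T)^T$, so Lemma 4 applies and the first $T-2$ probes fail.

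**Theorem 2.** *Let $U\ge n^5$. For some set of $n$ distinct integers in $[0,U]$ and some $k$ with $\lambda_k<\lambda_{k-1}$, binary search makes $\Omega(\sqrt{n\lg n}+\lg U)$ probes. For every schedule there are such a set and such a $k$ on which it makes $\Omega(F(n,U))$ probes.*

## 5 Matching Upper Bounds

In this section the input is any multiset of $n$ integers in $[0,U]$. Let $\nu$ be its number of distinct values. Then $\lambda_j=0$ for $j\ge\nu$, and $\lambda_j\ge\lambda_{\nu-1}=\mathrm{OPT}_{\nu-1}\ge1/2$ for $j<\nu$.

For $j\le\nu$, some optimal $j$-clustering keeps equal points together. To obtain one, assign each point to the leftmost nearest center of an optimal solution. Then split clusters between distinct values until there are $j$ of them.

### 5.1 How Close Breakpoints Can Be

Our construction spent $n/w$ points on each of $w$ breakpoints. One might hope to do better by using the same points for all of them. The next lemma limits this. It relies on Landau's theorem [9]: positive integers with sum at most $s$ have least common multiple $2^{O(\sqrt{s\lg s})}$.

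**Lemma 5.** *Let $a<b\le\nu$ and $v=b-a$, and suppose $\lambda_a-\lambda_{b-1}<1/n^2$. Then $v\le a$, and $[\lambda_{b-1},\lambda_a]$ contains a rational number with denominator at most*
$$\min\Big\{2^{O(\sqrt{(n/v)\lg n})},\ n^{3a/v}\Big\}.$$

*Proof.* Let $\mathcal C$ and $\mathcal D$ be optimal clusterings with $a$ and $b$ clusters that keep equal points together. Let $\mu$ be the mean of $\lambda_a,\dots,\lambda_{b-1}$. At penalty $\mu$, each of the two clusterings exceeds the optimal regularized cost by
$$\sum_{i=a}^{b-1}\max\{\lambda_i-\mu,0\}<1/n.$$

We claim that no cluster of one lies strictly inside a cluster of the other, with points to spare on both sides. Suppose that one clustering has the cluster $X_2$ and the other has $X_1\cup X_2\cup X_3$, for consecutive nonempty groups $X_1,X_2,X_3$. Exchange the parts of the two clusterings to the right of these clusters, and replace the two clusters by $X_1\cup X_2$ and $X_2\cup X_3$. This gives two clusterings with the same total number of clusters.

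Let the groups have sizes $n_1,n_2,n_3$ with sum $s$. Let $x$ and $y$ be the differences between their consecutive means. The groups consist of integers and share no value, so $x,y\ge1$. By (1), the total cost drops by
$$\frac{n_1^2n_3\,x^2}{(n_1+n_2)s}+\frac{n_1n_3^2\,y^2}{(n_2+n_3)s}+\frac{2n_1n_3\,xy}{s}\ \ge\ \frac2n .$$
One of the new clusterings then beats the regularized optimum. This contradiction proves the claim.

Cut the input into *segments* at the cluster boundaries common to $\mathcal C$ and $\mathcal D$. By the claim, the boundaries inside a segment alternate between the two clusterings. Their numbers of clusters in a segment thus differ by at most one. Hence there are at least $v$ segments in which $\mathcal D$ has exactly one cluster more than $\mathcal C$. In particular, $v\le a$.

Take any such segment, and let $\rho$ be the cost of $\mathcal C$ on it minus the cost of $\mathcal D$ on it. Exchanging the two clusterings on this segment shows that
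$$\mathrm{OPT}_{a+1}\le\mathrm{OPT}_a-\rho\qquad\text{and}\qquad\mathrm{OPT}_{b-1}\le\mathrm{OPT}_b+\rho.$$
So $\rho\in[\lambda_{b-1},\lambda_a]$. The denominator of $\rho$ divides the least common multiple of the sizes of the clusters of $\mathcal C$ and $\mathcal D$ in the segment.

One of these segments has at most $n/v$ points. Its cluster sizes sum to at most $2n/v$, and Landau's theorem gives the first bound. One of them has at most $a/v$ clusters of $\mathcal C$, hence at most $3a/v$ clusters in all. This gives the second bound. ∎

Now suppose that $\lambda_a,\dots,\lambda_{b-1}$ take at least $w\ge2$ distinct values and that $\lambda_a-\lambda_{b-1}<1/n^2$. These breakpoints are then all positive, so $b\le\nu$, and Lemma 5 gives $b\le2a$.

Choose an index $e$ with $\lambda_{e-1}>\lambda_e$ such that $e-a$ and $b-e$ are both at least $\lfloor w/2\rfloor$. Apply Lemma 5 to the pairs $(a,e)$ and $(e,b)$. It gives two distinct rationals in $[\lambda_{b-1},\lambda_a]$, and their difference is at least the reciprocal of the product of their denominators.

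**Theorem 3.** *If the breakpoints $\lambda_a,\dots,\lambda_{b-1}$ of $n$ integers take at least $w\ge2$ distinct values, then*
$$\lg\frac1{\lambda_a-\lambda_{b-1}}\le O\Big(\lg n+\min\Big\{\sqrt{(n/w)\lg n},\ (a/w)\lg n\Big\}\Big).$$

In the other direction, Theorem 1 with $z_j=j$ places $w$ distinct breakpoints within distance $w\varepsilon\le wnU^2/Z$ of each other. For $U=n^5$ and $2\le w\le n^{0.9}$, this matches Theorem 3 up to the constant in the exponent.

### 5.2 Counting the Probes

**Binary search.** After $t$ failed probes, the bracket has length at most $nU^2/2^t$ and still contains $[\lambda_k,\lambda_{k-1}]$. If $\lambda_k<\lambda_{k-1}$, then Theorem 3 with $w=2$ gives $t=O(\sqrt{n\lg n}+\lg U)$.

**Interpolation search.** We show that the active breakpoints crowd together quickly, and then apply Theorem 3.

**Lemma 6.** *Under any schedule, after $2t+1$ failed interpolation steps ($t\ge1$), the active breakpoints lie in an interval of length at most $2nU^2((\ln n)/t)^t$.*

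*Proof.* For the $s$-th interpolation step, let $I_s$ be the active multiset and $\mu_s$ its mean. Let $x_s$ be the fraction of $I_s$ that the step discards, and let
$$h_s=\sum_{\lambda\in I_s}\max\{\lambda-\mu_s,0\}=\sum_{\lambda\in I_s}\max\{\mu_s-\lambda,0\}\le nU^2.$$
The active set never grows and never becomes empty. So $\prod_s(1-x_s)\ge1/n$, and hence $\sum_sx_s\le\ln n$.

Suppose that steps $s<s'$ both raise the lower end of the bracket. Every element of $I_{s'}\subseteq I_s$ is at least $\mu_s$, so $|I_{s'}|(\mu_{s'}-\mu_s)\le h_s$. Every element of $I_{s'}$ below $\mu_{s'}$ is discarded in step $s'$, and it contributes at most $\mu_{s'}-\mu_s$ to the second expression for $h_{s'}$. Therefore
$$h_{s'}\le x_{s'}|I_{s'}|(\mu_{s'}-\mu_s)\le x_{s'}h_s.$$
By symmetry, $h_{s'}\le x_{s'}h_s$ also holds if both steps lower the upper end.

Among $2t+1$ steps, some $t+1$ move the same end. By the inequality of arithmetic and geometric means, the last of these has $h_s\le nU^2((\ln n)/t)^t$. Every element of $I_s$ is within $h_s$ of $\mu_s$. ∎

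Suppose that $3t+1$ interpolation steps fail, where $t\ge2$. Each of the last $t$ discards all copies of some value. So after the first $2t+1$ steps, the active breakpoints still take at least $t$ distinct values. Since $a<k$, Lemma 6 and Theorem 3 give
$$t\lg\frac t{\ln n}\le O\Big(\lg(nU)+\min\Big\{\sqrt{(n/t)\lg n},\ (k/t)\lg n\Big\}\Big).$$

Either $t<n^{1/4}$, or the left side is $\Omega(t\lg n)$. In both cases the first term of the minimum gives $t=O((n/\lg n)^{1/3}+\lg U/\lg n)$. Also $t<n$, since each failed interpolation step discards a breakpoint.

Similarly, either $t<2\ln n$, or the left side is at least $t$. The second term of the minimum then gives $t=O(\lg(nU)+\sqrt{k\lg n})$.

**Theorem 4.** *On $n$ integers in $[0,U]$, binary search makes $O(\sqrt{n\lg n}+\lg U)$ probes whenever $\lambda_k<\lambda_{k-1}$. On all such integer inputs, including those with $\lambda_k=\lambda_{k-1}$, every schedule makes*
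$$O\Big(\min\Big\{F(n,U),\ \lg(nU)+\sqrt{k\lg n}\Big\}\Big)$$
*interpolation steps. For $U\ge n^5$, Theorem 2 is therefore tight for both binary search and interpolation search.*

## 6 Extending to More Search Rules

Theorem 1 also lets us test rules other than midpoints and means. Consider a game with hidden integers $z_1>\dots>z_w$. A query $x$ returns how many of them exceed $x$, the sum of those that do, and whether one of them equals $x$. The query wins if $x\in[z_w,z_{w-1}]$.

**Lemma 7.** *For $w\ge3$ there is a distribution on hidden integers in $[1,(8w)^{w-1}]$, with a fixed total sum, on which any randomized strategy wins within $(w-2)/4$ queries with probability at most $1/2$.*

*Proof.* Put $L_j=(8w)^{w-1-j}$ and $\gamma_1=L_0/2$. For $j=1,\dots,w-2$, choose $d_j\in\{L_j,2L_j\}$ independently and uniformly, and set
$$z_j=\gamma_j+(w-j)d_j,\qquad\gamma_{j+1}=\gamma_j-d_j.$$
Finally set $z_{w-1}=\gamma_{w-1}+1$ and $z_w=\gamma_{w-1}-1$. By downward induction, $z_j+\dots+z_w=(w-j+1)\gamma_j$ for $j\le w-1$. In particular, the total sum is fixed.

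For $0\le j\le w-2$, let $J_j$ be the open interval of length $L_j$ centered at $\gamma_{j+1}$. Since $L_{j-1}=8wL_j$, the interval $J_{j-1}$ contains both $J_j$ and $z_j$, and $z_j$ lies above $J_j$. The two choices of $d_j$ give disjoint intervals $J_j$. All winning queries lie in $J_{w-2}$.

If $x\notin J_j$, then $z_{j+1},\dots,z_w$ all lie on one side of $x$. The answer to $x$ is then determined by $d_1,\dots,d_j$.

We reveal the $d_j$ to the strategy in order. When $x$ is queried and $d_1,\dots,d_j$ are known, we keep revealing the next value as long as $x\in J_j$ and $j<w-2$. The revealed values determine all answers given so far. Each new value puts $x$ outside the next interval with probability at least $1/2$, so a query reveals at most two values in expectation. A win requires all $w-2$ values to be revealed, and Markov's inequality finishes the proof. ∎

**Integer inputs.** A *window search* is given $n$, $k$ and an interval of penalties containing all successful probes. It may probe only in this interval. From a probe it learns only the optimal cluster counts and their costs, each minus the cost of the optimal clustering at the top of the interval. This information suffices to continue any schedule inside the window.

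Take $w=\lfloor c'F(n,U)\rfloor$. By (3), $Z\ge(8w)^{w-1}$, so we can plant the integers of Lemma 7 and give the search the window $W$. The cost differences are, up to sign, sums of the planted breakpoints above the probe. A probe $\lambda$ thus reveals no more than the query $(\lambda-\Lambda)/\varepsilon$. Choose $k$ so that $\lambda_{k-1}$ and $\lambda_k$ are the two smallest planted breakpoints. By Theorem 1, this $k$ does not depend on the hidden integers.

**Real inputs.** Here we can allow all penalties and reveal the actual costs. Let $w=\lfloor n/2\rfloor$ and $Z=(8w)^{w-1}$. For each $j$, place a pair of points at $j\Gamma\pm\sqrt{z_j/2}$, where $\Gamma$ is large and depends only on $n$. If $n$ is odd, add a point at $(w+1)\Gamma$. Keeping pair $j$ together costs $z_j$.

For $\lambda>50n^3Z$, Lemma 3 shows that no pair is split. By (1), the answer to the probe then depends on the hidden integers only through their sum, which is fixed. For $\lambda\le50n^3Z$ and $\Gamma$ large enough, every optimal cluster is a single point or one of the pairs. Pair $j$ is split if $z_j>\lambda$ and kept together if $z_j<\lambda$. So the probe reveals no more than the query $\lambda$. With $k=n-1$, it succeeds exactly when that query wins.

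**Theorem 5.** *Consider randomized searches that must make a successful probe with probability at least $2/3$.*

1. *For $U\ge n^5$, every window search needs $\Omega(F(n,U))$ probes in the worst case on $n$ distinct integers in $[0,U]$.*
2. *Every search that learns about the points only through the optimal cluster counts and costs at its probes needs $\Omega(n)$ probes in the worst case on $n$ real numbers.*

## Final Remarks

We have determined the worst-case number of probes of both searches in [6] for $U\ge n^5$. The lower bounds concern exact optimality. The differences they exploit are far below floating-point precision, so they do not conflict with the experiments in [6]. They also depend on the divisions in the $k$-Means cost. For $k$-Medians on integers, all breakpoints are integers and cannot crowd together.

Three questions remain open.

- Does the first part of Theorem 5 hold for polynomial $U$ when probes outside the window are allowed? The other breakpoints of our gadgets may reveal the planted ones.
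- What is the exact worst case of interpolation search as a function of $k$? Theorem 4 gives an upper bound.
- How many probes does interpolation search make on random or smoothed inputs?
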